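# Dynamic Belief Propagation on loopy and dense graphs: a sharp finite-horizon error bound for independent couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Belief Propagation (DBP) is exact on trees, and its use is normally justified by assuming a sparse, locally tree-like network. Fourier-basis implementations now reach large degrees, where this assumption fails. Here it is removed for non-reweighted parallel dynamics, with discrete or continuous states, whose update rule depends smoothly on a local field and whose couplings are bounded and independent from pair to pair. The mean-square error of DBP on a single-site observable of a single instance is at most a constant times a weighted count of the short loops near the site. The constant depends on the time horizon, the smoothness of the rule and the total coupling weight per site. It does not depend on the size, degrees or geometry of the graph, and no high-temperature condition is needed. A matching lower bound holds on every graph for a Kinetic Ising model with weak, symmetric, centered couplings. On Erdős–Rényi graphs of mean degree $c$ with centered couplings of size $c^{-1/2}$, the root-mean-square error is $O(N^{-1/2})$, uniformly from the sparse regime to the Sherrington–Kirkpatrick model.

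## I. Introduction

The dynamic cavity method describes a Markov process on a network through messages that are distributions over trajectories [1–3]. Matrix-product representations made its equations solvable for recurrent dynamics [4,5]. Florio and Braunstein [6] recently expanded the local fields in a Fourier basis, which makes the cost linear in the degree even for real-valued couplings.

This raises a question about the equations themselves. They are justified on locally tree-like graphs [2,7], but a network of moderate size and large degree is full of short loops. In Ref. [6] the method was run on such a network with couplings of random sign. It agreed with Monte Carlo to about $2\times10^{-2}$, with one exceptional site lying on many short loops. When is DBP correct on a graph that is far from a tree?

For dense random couplings, dynamical mean-field theory and state evolution have been proved in many settings [8–13]. These results concern averages over sites, or the law of one coordinate averaged over the disorder. DBP predicts something finer: the marginal of a given site in a given realization of the couplings. Dynamical TAP equations for these marginals have been derived by non-rigorous methods [14–16]. Rigorous single-instance results exist for equilibrium magnetizations at high temperature [17–19]. The loop series [20] represents the error of Belief Propagation exactly, but does not by itself bound it.

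We prove that, for independent couplings and smooth non-reweighted dynamics,

$$
\mathbb E\big[(\text{error of DBP at site } i)^2\big]\le C\,\mathcal L_T(i).
$$

Here $\mathcal L_T(i)$ counts the loops that site $i$ can feel within the horizon $T$. Each edge is weighted by the mean and second moment of its couplings, and the total weight per site is assumed bounded. To our knowledge this is the first such guarantee for dense or high-degree loopy graphs at every positive temperature. One bound covers sparse graphs, dense graphs and mixtures of strong and weak edges. It is attained up to a constant on every graph by a weakly coupled Kinetic Ising model. The constant $C$ grows with $T$ and is not made explicit.

The proof borrows several ideas. The computation tree is standard [21]. Telescoping along an approximate evolution is familiar from propagation of chaos [22] and the Lindeberg method [23]. Holding the trajectory fixed while the couplings vary comes from spin-glass dynamics [8,9]. Walk counting and moment bounds on derivatives are used in the universality theory of message passing [11–13]. The Fourier form of the update [6] is what lets us control derivatives of the messages uniformly in the degree.

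Section II defines the models and derives an exact formula for the error. Section III treats Kinetic Ising, and Section IV contains the main theorems. The longer calculations are in the appendices.

## II. Models and methods

Let $(\mathcal X,\mathrm dx)$ be a probability space and $\phi:\mathcal X\to[-1,1]$ a measurable function. The trajectories $\overline x_i=(x_i^0,\dots,x_i^T)$ of sites $i=1,\dots,N$, with $T\ge1$, have density

$$
p_J(\overline{\boldsymbol x})=\prod_{i=1}^N f_i^0(x_i^0)\prod_{t=1}^T f_i^t(x_i^t\mid x_i^{t-1},y_i^{t-1}),
\qquad y_i^t=\sum_{k\ne i}J_{ki}\,\phi(x_k^t). \tag{1}
$$

Each $f_i^t$ is a probability density in its first argument. A missing edge is a pair with zero couplings, so the graph may itself be random. An observable is a real function $O(\overline x_i,\overline y_i)$, where $\overline y_i=(y_i^0,\dots,y_i^{T-1})$. Two assumptions are made.

**(A1) Smoothness.** There is a sequence $\kappa=(\kappa_r)_{r\ge0}$ such that $f_i^0\le\kappa_0$. For $t\ge1$, each $f=f_i^t(x'\mid x,y)$ is positive and smooth in $y$, and for all $r\ge0$ and $q\ge1$,

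$$
|\partial_y^r f|\le\kappa_r(1+|y|)^{\kappa_0},\qquad
\int\Big|\frac{\partial_y^r f}{f}\Big|^q f\,\mathrm dx'\le\kappa_{r+q}.
$$

The observable satisfies $|\partial_{\overline y}^\alpha O|\le\kappa_{|\alpha|}(1+|\overline y|)^{\kappa_0}$ for every multi-index $\alpha$.

**(A2) Couplings.** The vectors $\boldsymbol J_e=(J_{ik},J_{ki})\in[-1,1]^2$ are independent over pairs $e=\{i,k\}$. Their weights

$$
w_e=|\mathbb EJ_{ik}|+|\mathbb EJ_{ki}|+\mathbb EJ_{ik}^2+\mathbb EJ_{ki}^2
$$

satisfy $\sum_{e\ni i}w_e\le\lambda$ for every $i$.

The two couplings of a pair may be equal, independent or correlated in any way, and $\lambda$ need not be small. A continuous example is the neural network $x_i^{t+1}=y_i^t+\text{Gaussian noise}$ with Gaussian initial states, taking the Cauchy law as $\mathrm dx$. No continuity of $\phi$ is required.

We write $X$ for a sample of (1) and $Y$ for its fields. The average at fixed $J$ is $\langle\cdot\rangle$, and $\mathbb E$ averages over both $J$ and $X$. Unless stated otherwise, constants $C$ depend only on $T,\lambda,\kappa$ and on their subscripts.

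### A. The computation tree

Fix a site $i$. The vertices of the computation tree $\mathcal T$ are the non-backtracking walks of length at most $T$ that start at $i$ in the complete graph. The parent of a walk is obtained by deleting its last step. A vertex $a$ is a *copy* of its endpoint $\pi(a)$ and inherits the rule and couplings of that site. We write $J_a$ for the coupling with which $a$ acts on its parent.

Run the dynamics on $\mathcal T$, with independent noise at different vertices. The DBP prediction $b_i(O)$ is the expectation of $O$ at the root. Summing over the branches from the leaves inward is precisely the DBP iteration. Deeper levels would change nothing, because influence travels at most one edge per time step. The error under study is

$$
\Delta_i=\langle O(\overline X_i,\overline Y_i)\rangle-b_i(O),
$$

a function of $J$. It does not include any numerical error made in solving the DBP equations.

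### B. An exact formula for the error

We restart DBP from the true history at an intermediate time. Let $\nu_v^t$ be the law of $X_v^t$ given $J$ and the configurations before time $t$. Fix $t\in\{0,\dots,T\}$ and a number $s_a\in[0,1]$ for every vertex of $\mathcal T$. Consider the following process on $\mathcal T$.

1. Before time $t$, each vertex $a$ copies $X_{\pi(a)}$.
2. At time $t$, the vertices draw their states independently from $(1-s_a)\nu^t_{\pi(a)}+s_a\delta_{X^t_{\pi(a)}}$.
3. After time $t$, they follow the dynamics on the tree.

Let $B_t(s)$ be the expectation of $O$ at the root. It is a function of $(J,X)$ and is affine in each $s_a$.

Let $s^{v,\sigma}$ equal $1$ on the copies of sites $1,\dots,v-1$, equal $\sigma$ on the copies of $v$, and equal $0$ elsewhere. Let $\mathcal P$ be the set of ordered pairs $(a,a')$ of distinct copies of the same site.

**Proposition 1.** *For every $J$,*

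$$
\Delta_i=\sum_{t=0}^T\sum_{(a,a')\in\mathcal P}\int_0^1(1-\sigma)\,
\big\langle\partial_{s_a}\partial_{s_{a'}}B_t(s^{\pi(a),\sigma})\big\rangle\,\mathrm d\sigma. \tag{2}
$$

*Proof.* By construction, $B_T(\mathbf 1)=O(\overline X_i,\overline Y_i)$ and $B_0(\mathbf 0)=b_i(O)$.

Moreover $B_{t-1}(\mathbf 1)=B_t(\mathbf 0)$ for $t\ge1$. In the first of these processes, each vertex $a$ of depth less than $T$ sees the field $Y^{t-1}_{\pi(a)}$, so it draws from $\nu^t_{\pi(a)}$. The states of vertices of depth $T$ at times $t\ge1$ cannot affect $O$. Hence

$$
\Delta_i=\sum_t\sum_v\big\langle B_t(s^{v,1})-B_t(s^{v,0})\big\rangle .
$$

Apply Taylor's formula in $\sigma$, with integral remainder of second order. The first derivative at $\sigma=0$ has the form $\int G\,\mathrm d(\delta_{X_v^t}-\nu_v^t)$. Here $G$ depends only on $J$, the past and $(X_k^t)_{k\ne v}$. Given these variables, $X_v^t$ has law $\nu_v^t$, so this term has mean zero. The remainder gives (2), since $\partial_{s_a}^2B_t=0$. ∎

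### C. Cancellations between walks

On a dense graph, the terms of (2) are too numerous to be bounded one by one. Their signs must cancel, although each term depends on all the couplings. The following definition controls this dependence.

Let $F(J,X)$ be smooth in $J$, and bounded together with each of its derivatives for fixed $N$. Set

$$
\|F\|_r=\sup\ \max_{|\alpha|\le r}\big(\mathbb E|\partial^\alpha F|^r\big)^{1/r}.
$$

Derivatives are taken in the couplings **at fixed $X$**. The supremum runs over all laws of the couplings that satisfy (A2) with $\lambda=r$, with $X$ drawn from $p_J$.

A family of functions is *tame* if, for every $r$, these norms are bounded in terms of $r,T,\kappa$ only. In particular the bounds do not depend on $N$.

**Lemma 1.** *Assume (A1) and (A2), and let $S$ be a set of at most $n$ pairs. There are $r$ and $C$, depending only on $n,T,\lambda,\kappa$, with the following properties.*

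*(a) Let $g(z)$ be the expectation of $F$ when the couplings on $S$ are set to $z\in[-1,1]^{2|S|}$. All derivatives of $g$ of order at most $n$ are bounded by $C\|F\|_r$.*

*(b) Let $M$ be a product of couplings on $S$, of degree $d_e\ge1$ in $\boldsymbol J_e$ for each $e\in S$. If all couplings are almost surely bounded by $\delta\le1$, then*

$$
|\mathbb E[MF]|\le C\|F\|_r\prod_{e\in S}w_e\,\delta^{(d_e-2)_+}.
$$

Thus a centered coupling of size $N^{-1/2}$ costs $N^{-1}$, even if it appears only once. The proof is in Appendix A.

For a set $U$ of vertices of $\mathcal T$, let $J^U$ be the product of $J_a$ over the non-root vertices on the paths from $U$ to the root, each vertex taken once. Write $\partial_U=\prod_{a\in U}\partial_{s_a}$.

**Lemma 2.** *Under (A1), for $|U|\le2$ one has $\partial_UB_t(s)=J^UF_{t,s,U}$, where the family $F_{t,s,U}$ is tame. In particular, $b_i(O)$ is tame.*

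The proof, in Appendix B, uses the Fourier representation of the local field. There each neighbor contributes a factor of modulus at most one, which differs from one by a multiple of its coupling.

## III. Application to Kinetic Ising

Take $\mathcal X=\{\pm1\}$ with the uniform measure, $\phi(x)=x$, and

$$
\mathbb P[x_i^{t+1}\mid x_i^t,y_i^t]
=\rho\,\delta_{x_i^{t+1},x_i^t}+(1-\rho)\,\frac{1+x_i^{t+1}\tanh\beta(h_i+y_i^t)}2 , \tag{3}
$$

with inertia $0\le\rho<1$ and $0<\beta<\infty$. Every derivative of the logistic function is bounded by a constant times the function itself. Hence (A1) holds with constants depending only on $\beta$, for any fields $h_i$ and any product initial condition. Admissible observables include magnetizations, auto-correlations, indicators of trajectories and the local energy $-x_i^{t+1}y_i^t$.

At fixed horizon, a Fourier scheme of the kind introduced in Ref. [6] provably solves the DBP equations in nearly linear time. Let $|\mathcal E|$ be the number of pairs with a nonzero coupling.

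**Proposition 2.** *Consider (3) with $|J_{ki}|\le1$ and $\sum_kJ_{ki}^2\le R^2$ for all $i$, where $R\ge1$. For $0<\varepsilon<1/2$, the DBP probabilities of all single-site trajectories can be computed within $\varepsilon$ using*

$$
C(N+|\mathcal E|)\,K^T,\qquad K=CR\log^2(N/\varepsilon),
$$

*arithmetic operations and evaluations of elementary functions. Here $C$ depends only on $\beta$ and $T$.*

The proof is in Appendix D. It uses no matrix-product truncation.

## IV. Results

A *lasso* from $i$ is a cycle of $n\ge3$ edges, together with a path of $l\ge0$ edges from $i$ that meets the cycle only at its endpoint. Its length is $2l+n$, the length of the walk that goes out, around and back. The *loop weight* of $i$ is

$$
\mathcal L_T(i)=\sum_{\substack{L\text{ lasso from }i\\ \text{length}\,\le\,2T}}\ \prod_{e\in L}w_e .
$$

### A. Upper bound on every graph

**Theorem 1.** *Under (A1) and (A2), for every $N$ and every site $i$,*

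$$
\mathbb E\,\Delta_i^2\le C\,\mathcal L_T(i). \tag{4}
$$

*If in addition $|J_{ik}|\le\delta$ almost surely and $w_e\le\delta^2$ for all pairs, with $\delta\le1$, then for every even $q\ge2$,*

$$
\big(\mathbb E\,\Delta_i^q\big)^{1/q}\le C_q\,\delta. \tag{5}
$$

*Proof.* By Proposition 1 and Lemma 2, $\Delta_i=\langle Z\rangle$, where

$$
Z=\sum_{(a,a')\in\mathcal P}J^{\{a,a'\}}F_{aa'}
$$

and the $F_{aa'}$ are tame. Jensen's inequality gives $\mathbb E\Delta_i^q\le\mathbb E|Z|^q$.

Expand this power. Each term is indexed by $q$ pairs of walks from $i$. These walks cover a connected edge set $H$ that contains $i$ and has at most $2qT$ edges. Products of $q$ tame functions are tame by Hölder's inequality. Lemma 1 therefore bounds the term by

$$
C_q\prod_{e\in H}w_e\,\delta^{(d_e-2)_+}, \tag{6}
$$

where $d_e$ is the degree in $\boldsymbol J_e$ of the product of the $q$ monomials. At most $C_q$ terms have a given $H$.

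We need one counting bound. Let $L$ be a connected graph containing $i$, possibly without edges. A connected $H\supseteq L$ can be grown from $L$ by adding one adjacent edge at a time. So by (A2),

$$
\sum_{\substack{H\supseteq L\text{ connected}\\ |H|\le n}}\ \prod_{e\in H\setminus L}w_e\le\sum_{j=0}^n\big((n+1)\lambda\big)^j. \tag{7}
$$

Each pair $(a,a')\in\mathcal P$ covers a lasso of length at most $2T$. Indeed, two distinct non-backtracking walks with the same endpoints cannot lie in a tree, so their union contains a cycle. Take a breadth-first spanning tree of this union from $i$, and an edge $\{u,u'\}$ of the union outside it. One of the walks traverses this edge, so its endpoints lie at distances at most $T-1$ and $T$ from $i$. The edge and the two tree paths to its endpoints form the lasso.

For $q=2$ and $\delta=1$, sum (6) over this lasso $L$ and then over $H\supseteq L$ using (7). This proves (4).

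For (5), choose a spanning tree of $H$ and let $e_1,\dots,e_g$ be the remaining edges. Each of the $q$ pairs covers a cycle and so uses one of them. Thus $\sum_jd_{e_j}\ge q$. In (6), the edge $e_j$ contributes at most $\delta^{d_{e_j}}$, so together these edges contribute at most $\delta^q$. The sum over the spanning trees is bounded by (7), and each tree spans at most $C_q$ sets $H$. ∎

### B. Matching lower bound

**Theorem 2.** *Consider (3) with $\beta=1$, $0<\rho<1$, a uniform field $h\ne0$, initial magnetization $\tanh h$, and $O=x_i^T$. There are $\delta_0,c_0>0$, depending only on $T,\rho,h$, with the following property. Let the couplings be symmetric, centered and bounded by $\delta_0$, and let them satisfy (A2) with $\lambda\le\delta_0$. Then for every $N$ and $i$,*

$$
c_0\,\mathcal L_T(i)\le\mathbb E\,\Delta_i^2\le C\,\mathcal L_T(i).
$$

For this model, along any sequence of graphs, the DBP magnetization is asymptotically exact in mean square **if and only if** $\mathcal L_T(i)\to0$.

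The proof is in Appendix C. Different lassos correspond to orthogonal monomials in the couplings, and the error has a non-vanishing component along each of them.

### C. Sparse, dense and finite-dimensional systems

**Corollary 1.** *Assume (A1), and let the couplings be independent over pairs.*

*(a) Under (A2), $\mathbb E\Delta_i^2\le C\max_ew_e$.*

*(b) On any graph of maximum degree $c$, with centered couplings bounded by $c^{-1/2}$, one has $\mathbb E\Delta_i^2\le C/c$.*

*(c) On an Erdős–Rényi graph with edge probability $c/N$, whose edges carry centered couplings bounded by $c^{-1/2}$, one has $\mathbb E\Delta_i^2\le C/N$ for all $1\le c\le N$.*

*(d) On a $D$-dimensional hypercubic torus of side greater than $2T$, with centered couplings bounded by $(2D)^{-1/2}$, one has $\mathbb E\Delta_i^2\le C/D^2$.*

*In (b)–(d), $C$ depends only on $T$ and $\kappa$.*

*Proof.* A lasso is a self-avoiding path from $i$ plus one closing edge, for which there are at most $2T$ choices. Paths of $j$ edges have total weight at most $\lambda^j$. This gives (a).

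In (b), (c) and (d), assumption (A2) holds with $\lambda=2$, and the weights are at most $2/c$, $2/N$ and $1/D$ respectively. So (b) and (c) follow from (a).

In (d), a cycle of length $n\le2T$ cannot wind around the torus. Hence $n\ge4$, and the cycle uses at most $n/2$ coordinate directions. At most $n^nD^{n/2}$ such cycles pass through a site, and each has weight at most $D^{-n}$. ∎

For $T\ge2$, Theorem 2 shows that the orders $1/N$ on the complete graph and $1/D^2$ on the torus are attained at small coupling strength. It suffices to count triangles and plaquettes.

The case $c=N$ includes the kinetic Sherrington–Kirkpatrick model with couplings $\pm N^{-1/2}$ and any degree of asymmetry. For the probability of any given trajectory, (5) gives

$$
\mathbb E\max_i|\Delta_i|\le C_q\,N^{-1/2+1/q}\qquad\text{for every even }q.
$$

Combine this with Proposition 2. At any positive temperature and fixed horizon, all single-site trajectory probabilities of a typical instance are obtained deterministically, within $N^{-1/2+o(1)}$, in $O(N^2\log^{2T}N)$ operations. Direct simulation needs about $N$ runs, each costing order $N^2$ operations, to reach the same accuracy.

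## V. Conclusion

For smooth non-reweighted dynamics with independent couplings and a fixed horizon, DBP does not need a locally tree-like graph. It needs a small loop weight, and for the model of Theorem 2 this is also necessary. Random signs matter because they make the weight of an edge quadratic in its coupling. This is consistent with the loopy experiment of Ref. [6], but our constants are not explicit and do not certify its numerical values.

Some restriction on the horizon is unavoidable. Take (3) with $J_{ik}=1/N$, $\rho=0$, zero field, unbiased initial spins and $\beta>1$. On the tree, $x_i^{T-1}$ and $x_i^T$ belong to independent space-time sublattices, so DBP predicts zero correlation. As $T\to\infty$, two consecutive true configurations follow a bipartite Curie–Weiss law, in which this correlation stays positive as $N\to\infty$. A bound $C/N$ therefore cannot hold uniformly in $T$.

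The optimal growth of $C$ with $T$ remains open. So do the zero-temperature limit and reweighted dynamics, including the large deviation calculation of Ref. [6]. Under reweighting, the law of the next configuration is no longer known exactly, and the first-order term in the proof of Proposition 1 need not vanish.

## Appendix A: Calculus of tame functions

**Proof of Lemma 1.** (a) We have

$$
g(z)=\int\mathbb P(\mathrm dJ_{S^c})\int p_J(X)F(J,X)\,\mathrm dX,\qquad J_S=z .
$$

Fixing the couplings on $S$ gives a law that satisfies (A2) with $\lambda+4n$.

The coupling $J_{ki}$ enters $p_J$ only through the $T$ transition factors of site $i$, with coefficients bounded by one. Hence $\partial^\alpha p_J/p_J$ is bounded by a sum of at most $T^{|\alpha|}$ products, each having at most $|\alpha|$ factors $|\partial_y^jf/f|$. Each factor has bounded moments by (A1), on conditioning on the past. Differentiating under the integral and applying Hölder's inequality proves (a).

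(b) Let $S_1=\{e\in S:d_e=1\}$, and let $R_e$ be the operator that sets $z_e=0$. Write

$$
g=\sum_{A\subseteq S_1}g_A,\qquad g_A=\prod_{e\in A}(1-R_e)\prod_{e\in S_1\setminus A}R_e\,g .
$$

The function $g_A$ does not depend on $z_e$ for $e\in S_1\setminus A$. By (a), $|g_A|\le C\|F\|_r\prod_{e\in A}|z_e|_1$.

Now $\mathbb E[MF]=\sum_A\mathbb E[Mg_A(J_S)]$, and we use independence in each term.

- A pair in $S_1\setminus A$ contributes the mean of one coupling, of modulus at most $w_e$.
- A pair in $A$ contributes at most $\mathbb E|\boldsymbol J_e|_1^2\le2w_e$.
- A pair with $d_e\ge2$ contributes at most $w_e\delta^{d_e-2}$. ∎

We also need functions of a frequency $\omega\in\mathbb R^T$. For these, the derivatives in $\|\cdot\|_r$ include derivatives in $\omega$, and tameness means $\|F(\omega)\|_r\le C_r(1+|\omega|)^{C_r}$.

By the Hölder and Minkowski inequalities, tameness is preserved by derivatives, by sums and products of boundedly many terms, and by averages over a parameter. Bounded functions of $X$ are tame, and so are single couplings. The next lemma handles unboundedly many terms.

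**Lemma 3.** *Let $(F_k)$ be tame, let $j$ be a site, and let $A$ be any set of other sites.*

*(a) The sum $\sum_{k\in A}J_{kj}F_k$ is tame.*

*(b) If $|1+J_{kj}F_k|\le1$ for all $k\in A$, then the product $\prod_{k\in A}(1+J_{kj}F_k)$ is tame.*

*Proof.* Work at fixed $\omega$, under a law that satisfies (A2) with $\lambda=r$. All bounds below are polynomial in the norms of the $F_k$, so polynomial growth in $\omega$ is preserved. Put $\zeta_k=J_{kj}F_k$.

(a) One has $\partial^\alpha\zeta_k=J_{kj}\partial^\alpha F_k$, except for an additional tame term for at most $|\alpha|$ values of $k$. It therefore suffices to bound the moments of $\sum_kJ_{kj}G_k$ for tame $G_k$. For even $q$, Lemma 1(b) gives, for some $r'$,

$$
\mathbb E\Big|\sum_kJ_{kj}G_k\Big|^q\le C_q\max_k\|G_k\|_{r'}^q\sum_{k_1,\dots,k_q}\ \prod_{k\in\{k_1,\dots,k_q\}}w_{\{j,k\}} .
$$

The last sum is at most $(\lambda+q)^q$, since each index is either new or repeats an earlier one.

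(b) Define

$$
Q=1+\sum_{|\alpha|\le r}\Big|\sum_k\partial^\alpha\zeta_k\Big|+\sum_{|\alpha|\le r}\sum_k|\partial^\alpha\zeta_k|^2 .
$$

Part (a), applied to $F_k$ and to $J_{kj}|\partial^\alpha F_k|^2$, bounds all moments of $Q$. It is thus enough to bound the derivatives of the product, up to order $r$, pointwise by a polynomial in $Q$.

At a given point, let $A'=\{k\in A:|\zeta_k|>1/2\}$. Then $|A'|\le4Q$, and every $|\partial^\alpha\zeta_k|$ is at most $Q^{1/2}$.

By Leibniz's rule, the derivatives of the product over $A'$ are at most $(4Q)^rQ^{r/2}$. Here we used that the undifferentiated factors have modulus at most one.

Near the point, the product over $A\setminus A'$ equals $e^\Phi$, where $\Phi=\sum_{k\in A\setminus A'}\log(1+\zeta_k)$ and $|e^\Phi|\le1$. Since $\log(1+\zeta)-\zeta$ vanishes to second order at zero, for $k\notin A'$ we have

$$
\big|\partial^\alpha\log(1+\zeta_k)-\partial^\alpha\zeta_k\big|\le C_rQ^r\sum_{|\gamma|\le r}|\partial^\gamma\zeta_k|^2 .
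$$

Summing over $k$ gives $|\partial^\alpha\Phi|\le Q+4Q^{3/2}+C_rQ^{r+1}$. The chain rule completes the proof. ∎

## Appendix B: Messages in the Fourier representation

Let $W$ be a smooth function on $\mathbb R^T$ with $|\partial^\alpha W(y)|\le C_\alpha(1+|y|)^{\kappa_0(T+1)}$. Fix an integer $n_0$ with $2n_0>\kappa_0(T+1)+T$. All derivatives of $W(y)(1+|y|^2)^{-n_0}$ are integrable. Therefore

$$
W(y)=(1+|y|^2)^{n_0}\int\widehat W(\omega)\,e^{\mathrm i\omega\cdot y}\,\mathrm d\omega ,
$$

where $\widehat W$ decays faster than every power.

If a bounded random vector $y$ has characteristic function $\chi$, the mean of $W(y)$ is then

$$
\Lambda_W[\chi]=\int\widehat W(\omega)\,(1-\nabla_\omega^2)^{n_0}\chi(\omega)\,\mathrm d\omega .
$$

By Minkowski's inequality, the linear map $\Lambda_W$ sends tame functions to tame functions. This remains true when $W$ depends on $X$, provided it does not depend on $J$ and the constants $C_\alpha$ are deterministic.

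**Proof of Lemma 2.** Parametrize the trajectories of the restarted process by

$$
\xi\in(\mathcal X\sqcup\{*\})\times\mathcal X^{T-t},
$$

giving mass one to the extra symbol $*$. For a copy of site $k$, the trajectory labeled by $\xi$ follows $X_k$ before time $t$ and $\xi$ from time $t$ on. The symbol $*$ stands for $X_k^t$. Let $\phi_k(\xi)\in[-1,1]^T$ list the values of $\phi$ along this trajectory at times $0,\dots,T-1$. It does not depend on $J$.

Let $a$ be a copy of $k$. Its initial weight is

$$
u_a(\xi)=\begin{cases}s_a,&\xi^t=*,\\ (1-s_a)\,f_k^t(\xi^t\mid X_k^{t-1},Y_k^{t-1}),&\xi^t\in\mathcal X,\end{cases}
$$

with $f_k^0(\xi^0)$ in the second line when $t=0$. The field $Y_k^{t-1}$ has bounded moments by Lemma 3(a). By (A1), both $u_a$ and $\partial_{s_a}u_a$ are therefore tame.

Let $W_{a,\xi}(\overline y)=\prod_{\tau>t}f_k^\tau(x^\tau\mid x^{\tau-1},y^{\tau-1})$, where $\overline x$ is the trajectory labeled by $\xi$. This function satisfies the conditions on $W$ above.

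Let $\mu_a(\xi\mid\xi')$ be the density of the trajectory of $a$ in its own branch, when the trajectory $\xi'$ is imposed on its parent, a copy of $j$. It is a probability density in $\xi$ for every $\xi'$. The DBP update reads

$$
\mu_a(\xi\mid\xi')=u_a(\xi)\,\Lambda_{W_{a,\xi}}\Big[e^{\mathrm iJ_{jk}\,\omega\cdot\phi_j(\xi')}\prod_{a'\text{ child of }a}\chi_{a'}\Big], \tag{B1}
$$

where

$$
\chi_{a'}=\int\mu_{a'}(\eta\mid\xi)\,e^{\mathrm iJ_{a'}\omega\cdot\phi_{\pi(a')}(\eta)}\,\mathrm d\eta
=1+J_{a'}\,\mathcal F_{a'}[\mu_{a'}(\cdot\mid\xi)],
$$

$$
\mathcal F_{a'}[G]=\int\mathrm d\eta\,G(\eta)\int_0^1\mathrm i\,\omega\cdot\phi_{\pi(a')}(\eta)\,
e^{\mathrm i\theta J_{a'}\omega\cdot\phi_{\pi(a')}(\eta)}\,\mathrm d\theta .
$$

The linear map $\mathcal F_{a'}$ preserves tameness. Also $|\chi_{a'}|\le1$, because $\chi_{a'}$ is a characteristic function.

We claim that, for any set $U$ of at most two vertices in the branch of $a$, the derivative $\partial_U\mu_a$ is a tame function times the product of the couplings on the paths from $U$ up to $a$. We argue by induction from the leaves. Applying $\partial_U$ to (B1) has the following effects.

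- If $a\in U$, it replaces $u_a$ by $\partial_{s_a}u_a$.
- If the branch of a child $a'$ meets $U$ in $U'\ne\emptyset$, it replaces $\chi_{a'}$ by $J_{a'}\mathcal F_{a'}[\partial_{U'}\mu_{a'}]$. There are at most two such children.
- It leaves the other factors $\chi_{a'}$ unchanged. The children are copies of distinct sites, so the product of these factors is tame by Lemma 3(b) and the induction hypothesis for the empty set.

The couplings $J_{a'}$, and those supplied by the induction hypothesis, factor out of $\mathcal F_{a'}$ and $\Lambda_W$. What remains is tame, which proves the claim.

At the root, $B_t$ is given by (B1) with no parent factor and with $W$ multiplied by $O$, integrated over $\xi$. The same argument applies. The induction has $T+1$ levels, so all bounds are independent of $N$. ∎

## Appendix C: Proof of the lower bound

We may assume $\delta_0\le1$. Constants in this appendix depend only on $T,\rho,h$. Let $L$ be a lasso from $i$ of length at most $2T$. Write $J^L=\prod_{e\in L}J_e$, and let $\partial^L$ denote one derivative in each of these symmetric couplings.

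**Reduction to an isolated lasso.** The function $F=X_i^T-b_i(O)$ is tame, and $\langle F\rangle=\Delta_i$. Let $g(z)$ be its expectation when the couplings on $L$ are set to $z$. The couplings are centered, so

$$
\mathbb E[J^L\Delta_i]=\mathbb E\Big[J^L\prod_{e\in L}(1-R_e)\,g\Big]
=\big(\partial^Lg(0)+O(\delta_0)\big)\prod_{e\in L}\mathbb EJ_e^2 .
$$

The second equality follows from Lemma 1(a) and the identity

$$
\prod_{e\in L}(1-R_e)\,g(z)=z^L\int_{[0,1]^L}\partial^Lg\big((\theta_ez_e)_e\big)\,\mathrm d\theta .
$$

Now set to zero, one at a time, the couplings of the pairs $e\notin L$ that touch $L$. At each step, let $G(z')$ be the value of $\partial^Lg(0)$ when $J_e$ is fixed to $z'$. Lemma 1(a) bounds $G''$. Since $J_e$ is centered, $|\mathbb EG(J_e)-G(0)|\le Cw_e$.

The lasso has at most $2T$ vertices, so the total change is $O(\lambda)=O(\delta_0)$. At the end the lasso is disconnected from the rest of the graph. Hence

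$$
\mathbb E[J^L\Delta_i]=\big(A_L+O(\delta_0)\big)\prod_{e\in L}\mathbb EJ_e^2, \tag{C1}
$$

where $A_L$ is $\partial^L\Delta_i$ at $J=0$ for the graph $L$ alone.

**The coefficient $A_L$ is nonzero.** Put $m=\tanh h$ and $\tau_j=\tanh^{(j)}(h)$. In (3), each site is refreshed at each time with probability $1-\rho$. It then draws a spin from $\psi(x\mid y)=\frac12(1+x\tanh(h+y))$. At $J=0$, all draws, including the initial ones, are independent with mean $m$. Moreover

$$
\frac{\partial_y^j\psi(x\mid0)}{\psi(x\mid0)}=\tau_j\,\frac{x-m}{1-m^2}\qquad(j\ge1).
$$

Differentiating the joint law of the draws expresses $\partial^L\langle x_i^T\rangle$ at $J=0$ as a sum over *schedules*. A schedule gives each edge a direction $k\to v$ and a time $t\in\{1,\dots,T\}$. Its term is

$$
\Big\langle x_i^T\prod_{(k\to v,\,t)}x_k^{t-1}\prod_{(v,t)}\mathbb 1[v\text{ refreshed at }t]\ \tau_{j(v,t)}\frac{x_v^t-m}{1-m^2}\Big\rangle_{J=0}. \tag{C2}
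$$

The last product runs over the $(v,t)$ that receive $j(v,t)\ge1$ edges. The average factorizes over sites.

The factors in the last product are centered. So (C2) vanishes unless every edge received by a site $v\ne i$ is followed, at a strictly later time, by an edge leaving $v$. Every edge must therefore continue along a directed path to $i$.

It follows that the tail of the lasso points toward $i$. Let $o$ be the junction of the tail and the cycle. No other vertex of the cycle is a sink, so there are two possibilities:

1. The cycle consists of two directed arms from a source $v\ne o$ to $o$.
2. The cycle is directed.

The same expansion applies on $\mathcal T$, with one copy of each edge being chosen. The chosen copies must form a subtree that contains the root and is directed toward it. Such a subtree consists of the tail and two arms that go around the cycle in opposite directions, one of which may be empty.

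The tree terms thus correspond one-to-one to the schedules above. The only difference is that the start of the arms is split into two independent copies: of $v$ in case 1, and of $o$ in case 2.

In case 2, the splitting changes nothing. The spin of $o$ that enters the cycle is read before the refresh at which the cycle returns. It is independent of the other factors of $o$ in every nonzero term.

In case 1, suppose the two edges leave $v$ at times $t_1$ and $t_2$. The true factor at $v$ exceeds the tree factor by

$$
\operatorname{Cov}(x_v^{t_1-1},x_v^{t_2-1})=(1-m^2)\rho^{|t_1-t_2|}>0 .
$$

A site that receives one edge at time $t$, and whose spin is read at time $t'\ge t$, contributes $(1-\rho)\rho^{t'-t}\tau_1>0$. The junction contributes zero if the arms arrive at different times, because only one of the two draws can be read. If they arrive together at time $t$, it contributes $(1-\rho)\rho^{t'-t}\tau_2$.

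All nonzero contributions to $A_L$ therefore have the sign of $\tau_2$, which is nonzero because $h\ne0$. At least one such contribution exists. Take arms of lengths $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, both arriving at time $\lceil n/2\rceil$. The tail can then reach $i$ at time $\lceil n/2\rceil+l\le T$. Hence $A_L\ne0$.

**Summation over lassos.** There are finitely many lasso shapes, so $|A_L|\ge A>0$ for a constant $A$. Choose $\delta_0$ so that the remainder in (C1) is at most $A/2$.

The monomials $J^L$ of distinct lassos are orthogonal, and $\mathbb EJ_e^2=w_e/2$. Bessel's inequality gives

$$
\mathbb E\Delta_i^2\ge\frac{A^2}4\sum_L\prod_{e\in L}\mathbb EJ_e^2\ge\frac{A^2}{4^{T+1}}\,\mathcal L_T(i).
$$

Together with Theorem 1, this proves Theorem 2. ∎

## Appendix D: Size of the Fourier basis

Each message is a table with $4^{T+1}$ entries. Fix the trajectories of the sender and the receiver. The update is then an average of a product of the factors (3). In this average, each field $z^t=h_i+y_i^t$ is a constant plus a sum of independent terms with known means.

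For a length $P>0$, Hoeffding's inequality shows that $z^t$ lies within $P/8$ of its mean, except with probability $2e^{-P^2/(128R^2)}$.

If the mean exceeds $P/4$ in modulus, replace $\tanh\beta z^t$ by the sign of the mean. Outside the exceptional event, the error is at most $2e^{-\beta P/4}$.

Otherwise replace $\tanh\beta z^t$ by $\Theta(z^t)$, where

$$
\Theta(z)=\frac{2\pi}{\beta P}\sum_{\alpha\ge1,\ \alpha\text{ odd}}\frac{\sin(\pi\alpha z/P)}{\sinh\big(\pi^2\alpha/(2\beta P)\big)} .
$$

This is the convolution of the square wave $\operatorname{sgn}\sin(\pi z/P)$ with the density $\frac\beta2\cosh^{-2}\beta z$. Convolving $\operatorname{sgn}z$ with the same density gives $\tanh\beta z$. Hence $|\Theta|\le1$, and $|\Theta(z)-\tanh\beta z|\le4e^{-\beta P}$ for $|z|\le P/2$.

For a tolerance $\eta$, take $P=CR\log(1/\eta)$ and keep the modes $\alpha\le K=CP\log(1/\eta)$. Each update then has error at most $C\eta$.

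The product over times is now a trigonometric polynomial with at most $(2K+1)^T$ terms. The average of each term is a product of characteristic functions of the incoming messages. A forward and a backward sweep through the neighbors give all the products with one neighbor omitted. One round of updates therefore costs $C(N+|\mathcal E|)K^T$ operations.

After each update, project the message onto the probability simplex, separately for each trajectory of the receiver. The exact message lies in this simplex, so the error grows by at most a constant factor. The update is multilinear, with a kernel bounded by one. Input errors of size $\epsilon$ thus produce output errors of size at most $C(N\epsilon+\eta)$.

The beliefs are reached after $T+1$ rounds. Choosing $\eta=\varepsilon(CN)^{-T-1}$ proves Proposition 2. ∎
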